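# Off-Policy Evaluation in POMDPs without Action Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in POMDPs when the behavior policy is unknown and may be deterministic. Existing guarantees need it to try the evaluation policy's actions at every observation. We show that observation noise can replace this randomization, and we determine when it does. Our tool is a Bellman equation for future-dependent value functions on *pairs* of trajectories. It is linear, contains no importance ratio, and gives a root-$n$ guarantee with general function approximation.

For finite POMDPs with full-rank futures, histories and transitions, the value is identified for all rewards exactly when the latent propensity ratio is a function of the information that the behavior policy leaves unused. The Lipschitz constant of this function governs the error. A convex estimator adapts to it, and a local lower bound shows that the dependence is necessary. In particular, for almost every finite POMDP with more observations than actions, one deterministic policy that uses every action suffices to evaluate all policies.

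## 1 Introduction

Many logged decisions come from fixed rules, such as clinical thresholds and industrial controllers. OPE is usually considered impossible with such data. If a rule never takes action $a$ at observation $o$, the importance ratio $\mu(o,a)=\pi^e(a\mid o)/\pi^b(a\mid o)$ is undefined. In a fully observed MDP, the outcome of that action is then unidentified.

We focus on partially observable MDPs (POMDPs). Uehara et al. [1] showed that overlap between histories can be replaced by overlap between latent states, using futures as proxies and histories as instruments. Their Bellman equation still contains $\mu$, so overlap between actions is still required at every observation.

The goal of this paper is to move this last condition to the latent level too. With a noisy sensor, even a deterministic rule takes every action in every latent state. The difficulty is that the latent state and the sensor are both unknown.

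Our proposal rests on two facts. First, if two trajectories are in the same latent state, one can supply the observation while the other supplies the action and its outcome. Second, the outcomes of such *twins* are exchangeable when their actions agree. Our contributions are as follows.

- We derive a Bellman equation on pairs that does not involve $\pi^b$. It identifies the value and gives a root-$n$ PAC bound on arbitrary latent spaces (Theorems 1 and 3).
- For finite full-rank POMDPs, we give a necessary and sufficient condition for identification (Theorem 2). For deterministic behavior policies, the generic threshold is $|\mathcal O|>|\mathcal A|$, however many latent states there are (Corollary 1).
- We find the coefficient that replaces the importance ratio, and prove upper and lower bounds linear in it (Theorems 4 and 5). The upper bound extends to all history-dependent evaluation policies at once.

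### 1.1 Related Literature

**OPE in unconfounded POMDPs.** The guarantees of [1, 2, 4] assume a known behavior policy and action overlap. Zhang and Jiang [3] bound the error of maximum likelihood by a coefficient that depends on the fitted model, and control it when all action probabilities are bounded below. With history-dependent logging, OPE can be exponentially hard [5, 6]. We take future-dependent value functions and history instruments from [1].

**OPE in confounded POMDPs.** In [7, 8], the behavior policy depends only on the latent state. This excludes rules that act on the observation.

**Evaluation without overlap.** Deficient support is usually handled by restricting the policy, extrapolating a reward model, or reporting bounds [9, 10]. The idea that measurement noise randomizes a threshold rule comes from regression discontinuity designs. Eckles et al. [11] use a known noise law, and Rokkanen [12] uses additional measurements of a latent factor. Both concern a single decision.

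**Spectral learning.** Three conditionally independent views can identify a latent variable [13, 14]. Azizzadenesheli et al. [15] apply this to POMDPs under fully randomized policies. When the observations assigned to one action separate every pair of latent states, the qualitative sufficiency in Theorem 2 also follows from Kruskal's theorem [13]. Our swap statistics correspond to the $2\times2$ minors with which De Lathauwer [16] linearizes tensor decomposition. We do not recover latent states, and our bounds can remain finite when that is impossible.

## 2 Preliminaries

**Model setup.** A POMDP has latent space $\mathcal S$, observation space $\mathcal O$, finite action set $\mathcal A$, initial law $\nu$ and discount $\gamma\in[0,1)$. State $s$ emits $O\sim\mathbb O(\cdot\mid s)$. Given $(S,A)=(s,a)$, the pair $(R,S')$ has a fixed joint law, independent of $O$ and of the past. The reward lies in $[0,1]$ and has mean $r(s,a)$, and $S'\sim\mathbb T(\cdot\mid s,a)$.

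The behavior policy $\pi^b(a\mid o)$ is unknown. We estimate $J=\mathbb E_{\pi^e}[\sum_{t\ge 0}\gamma^tR_t]$ for a known policy $\pi^e(a\mid o)$. Evaluation policies with memory are treated in Appendix A.

**Offline data.** As in [1], we observe $n$ independent tuples $(H,X)$ from the stationary behavior process, where $X=(O,A,R,F,F')$. The history $H$ contains the previous $M_H$ observation–action pairs. The future $F$ contains $M_F$ observations starting with $O$, and the actions between them. The future $F'$ starts one step later. We also observe $n$ independent futures $F_0$ started from $\nu$.

Put $Y=(R,F')$. Then

$$H\perp X\mid S,\qquad O\perp Y\mid (S,A),\qquad \mathrm{Law}(F'\mid S,A,S'=s)=\mathrm{Law}(F\mid S=s).\tag{1}$$

**Notation.** Let $P$ be the law of $S$ in the data. Let $d_e$, $V$ and $Q$ be the normalized discounted occupancy and the latent value functions of $\pi^e$. The latent propensities and their ratio are

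$$b_a(s)=\Pr(A=a\mid S=s),\qquad e_a(s)=\int\pi^e(a\mid o)\,\mathbb O(do\mid s),\qquad w_a=e_a/b_a .$$

We assume **latent overlap**: $b_a(s)>0$ for all $s,a$, $d_e\ll P$, and

$$C:=\max_a\big\|(\mathrm d d_e/\mathrm dP)/b_a\big\|_{L^\infty(P)}<\infty .$$

This permits deterministic $\pi^b$. A tilde denotes an independent copy. We write $\bar h(s)=\mathbb E[h\mid S=s]$ and $h^c(s)=\mathbb E[h\mid S=s,A=c]$. The nuclear norm is $\|\cdot\|_*$. All candidate functions below are bounded.

## 3 Identification via Twin Bellman Equations

We first split the future-dependent value function of [1] by action.

**Definition 1 (Action-wise future-dependent value functions).** These are functions $q_a(F)$ such that $\bar q_a(s)=e_a(s)Q(s,a)$ for all $s,a$.

Write $q_+=\sum_aq_a$, so that $\bar q_+=V$. For two independent tuples, consider

$$D_a(X,\tilde X)=\mathbf 1\{\tilde A=a\}\Big\{q_a(F)-\pi^e(a\mid O)\big(\tilde R+\gamma q_+(\tilde F')\big)\Big\}.$$

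By (1), its mean given $(S,\tilde S)=(s,\tilde s)$ is $b_a(\tilde s)e_a(s)\{Q(s,a)-Q(\tilde s,a)\}$. Its *symmetrization* $D_a(X,\tilde X)+D_a(\tilde X,X)$ therefore has conditional mean

$$\Gamma_a(s,\tilde s)=b_a(s)b_a(\tilde s)\{w_a(s)-w_a(\tilde s)\}\{Q(s,a)-Q(\tilde s,a)\}.\tag{2}$$

This vanishes for twins, but we cannot tell which pairs are twins. We therefore cancel (2) at the other pairs, using statistics whose mean is always zero for twins.

**Definition 2 (Swap statistics).** A swap statistic is a finite sum of terms

$$\mathbf 1\{A=\tilde A=c\}\,\psi(O)\,\{f(Y)g(\tilde Y)-g(Y)f(\tilde Y)\},$$

each specified by an action $c$ and functions $\psi,f,g$.

By (1), the symmetrization of such a term has conditional mean

$$b_c(s)b_c(\tilde s)\{\psi^c(s)-\psi^c(\tilde s)\}\{f^c(s)g^c(\tilde s)-g^c(s)f^c(\tilde s)\}.\tag{3}$$

**Definition 3 (Twin Bellman equation).** A candidate $\theta=(q_a,\sigma_a)_{a\in\mathcal A}$ consists of arbitrary functions $q_a(F)$ and swap statistics $\sigma_a$. Let $\rho_{\theta,a}$ be the symmetrization of $D_a-\sigma_a$. The candidate is a solution if, almost surely,

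$$\mathbb E[\rho_{\theta,a}(X,\tilde X)\mid H,\tilde H]=0\qquad\text{for all }a.\tag{4}$$

Equation (4) is linear in $(q,\sigma)$ and involves only observed variables.

**Theorem 1 (Identification).** Assume latent overlap and the invertibility condition of [1]: $\mathbb E[h(S)\mid H]=0$ implies $h(S)=0$ almost surely. Then every solution of (4) satisfies $J=\mathbb E[q_+(F_0)]$.

We turn to existence. When $\mathcal S$ and $\mathcal O$ are finite, put $d=|\mathcal S|$ and define

$$\eta_{s,a}=\mathrm{Law}(O\mid S=s,A=a),\qquad \Delta(s,\tilde s)=\max_a\|\eta_{s,a}-\eta_{\tilde s,a}\|_2 .$$

These laws describe the **unused information**: what the observation still says about the state once the action is known.

Call a finite model **regular** if:

- $\nu$, $\mathbb T$ and $\mathbb O$ are positive, and $\pi^b$ uses every action at some observation;
- the matrices $\Pr(F\mid S)$ and $\Pr(H,S)$ have rank $d$, as in [1, Lemma 2];
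- every transition matrix $\mathbb T_a$, with columns $\mathbb T(\cdot\mid s,a)$, is invertible.

**Lemma 1 (Existence).** Equation (4) has a solution in each of the following cases.

(a) Functions as in Definition 1 exist. For each $a$, there is a $\psi$ such that $w_a$ is a polynomial of some degree $k$ in $x=\psi^a$. For $0\le i<k$, there are $f_i(Y),g_i(Y)$ with $f_i^a=x^iQ(\cdot,a)$ and $g_i^a=x^i$.

(b) The model is regular, and

$$\Delta(s,\tilde s)=0\quad\Longrightarrow\quad w_a(s)=w_a(\tilde s)\ \text{ for all }a.\tag{5}$$

Case (a) needs neither finiteness nor invertible transitions. It includes ordinary action overlap: take $\psi=\mu(\cdot,a)$, $k=1$, $f_0=R+\gamma q_+(F')$ and $g_0=1$.

Condition (5) is also necessary. Say that $J$ is *identified* if all regular models with the same data law have the same value.

**Theorem 2 (Exact criterion).** Fix $\pi^b$, $\pi^e$ and a regular $(\nu,\mathbb T,\mathbb O)$. The following are equivalent.

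1. $J$ is identified for every reward law.
2. Condition (5) holds.
3. Equation (4) has a solution for every reward law.

**Corollary 1 (One spare observation suffices).** Let $\pi^b$ be a deterministic map from $\mathcal O$ onto $\mathcal A$. Let $d,|\mathcal A|\ge2$ and $M_F,M_H\ge d-1$.

(a) If $|\mathcal O|>|\mathcal A|$, then Lebesgue-almost every $(\nu,\mathbb T,\mathbb O)$ is regular and has $\Delta_{\min}:=\min_{s\ne\tilde s}\Delta(s,\tilde s)>0$. All policies, including history-dependent ones, can then be evaluated simultaneously at rate $n^{-1/2}$.

(b) If $|\mathcal O|=|\mathcal A|$ and $\pi^e\ne\pi^b$ is memory-less, then almost every $(\nu,\mathbb T,\mathbb O)$ is regular and admits a reward law for which $J$ is not identified.

**Example 1 (Threshold rule).** A patient is healthy or ill. A noisy test reads low, medium or high, and treatment is given exactly when it reads high. In a regular model, every policy can be evaluated provided the odds of low against medium differ between the two states. If the log merges low and medium, Corollary 1(b) applies instead.

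**Remark 1 (Other behavior policies).** Theorems 1, 3 and 4 use the behavior policy only through (1) and their stated assumptions. They therefore also cover confounded policies $\pi^b(a\mid s,o)$. When $M_F=1$, a behavior policy with a finite observed memory satisfies (1) on the subsample where that memory has a fixed value.

**Remark 2 (Rewards).** If one also assumes $R\perp S'\mid(S,A)$, as for the deterministic rewards of [1], then swap terms may use $\psi(O,R)$ with $f(F'),g(F')$. Our positive results remain valid. Our necessity results concern the model without this extra assumption.

## 4 Estimation with General Function Approximation

The function $D_a-\sigma_a$ is a sum of $K$ products of a function of $X$ and a function of $\tilde X$. There are two products for $D_a$ and two for each swap term. Stacking the left factors above the right factors gives $U_{\theta,a}(X)\in\mathbb R^{2K}$ with

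$$\rho_{\theta,a}(X,\tilde X)=U_{\theta,a}(X)^\top\mathsf E\,U_{\theta,a}(\tilde X),\qquad \mathsf E=\begin{pmatrix}0&I_K\\ I_K&0\end{pmatrix}.$$

We measure violations of (4) in nuclear norm. This norm controls the diagonal of a kernel even when twins have probability zero.

**Algorithm 1 (Twin OPE).** The inputs are a candidate class $\Theta$ and a class $\Xi$ of $\mathbb R^{2K}$-valued functions of $H$.

1. For each $\theta,a$, let $\hat u_{\theta,a}$ minimize $\sum_i\|U_{\theta,a}(X_i)-\xi(H_i)\|_2^2$ over $\xi\in\Xi$.
2. Let $\hat\theta$ minimize $\sum_a\big\|\frac1n[\hat u_{\theta,a}(H_i)^\top\mathsf E\,\hat u_{\theta,a}(H_j)]_{i,j\le n}\big\|_*$ over $\Theta$.
3. Return the sample mean $\hat J$ of $\hat q_+(F_0)$.

**Example 2 (Linear models: twin LSTD).** Let $\mathcal O$ be finite, and let $\phi_F,\phi_H$ be features of norm at most one, such as one-hot vectors. Take $q_a=v_a^\top\phi_F$ and

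$$\sigma_a=\mathbf 1\{A=\tilde A\}\,\phi_F(F')^\top\big(\Lambda_a[O,A]-\Lambda_a[O,A]^\top\big)\phi_F(\tilde F'),$$

where $\Lambda_a$ is an array of matrices. Set $\|\theta\|=\max_a(\|v_a\|_2+\|\Lambda_a\|_{\rm F})$ and

$$\mathsf M_a(\theta)=\mathbb E[\rho_{\theta,a}(X,\tilde X)\,\phi_H(H)\phi_H(\tilde H)^\top].$$

Let $\hat{\mathsf M}_a$ be the corresponding average over $\lfloor n/2\rfloor$ disjoint pairs. Twin LSTD minimizes, to within $\varepsilon$,

$$\max_a\|\hat{\mathsf M}_a(\theta)\|_{\rm F}+2\varepsilon\|\theta\|,\qquad \varepsilon=24|\mathcal O||\mathcal A|^2\,\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt{\lfloor n/2\rfloor}},\tag{6}$$

and returns the sample mean of $\hat q_+(F_0)$. This is a second-order cone program. It needs no knowledge of $\pi^b$, $d$ or $\Delta$.

## 5 Finite Sample Results

**General function classes.** Let $\mathrm{IV}\ge1$ satisfy

$$\|\mathbb E[c^\top U_{\theta,a}\mid S]\|_{L^2}\le \mathrm{IV}\,\|\mathbb E[c^\top U_{\theta,a}\mid H]\|_{L^2}\qquad\text{for all }\theta\in\Theta,\ a\in\mathcal A,\ c\in\mathbb R^{2K}.\tag{7}$$

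**Theorem 3 (Accuracy of Algorithm 1).** Let $\Theta$ and $\Xi$ be finite, with $\|U_{\theta,a}\|_2,\|\xi\|_2\le B$ pointwise and $B\ge1$. Suppose that $\Theta$ contains a solution of (4), and that $\mathbb E[U_{\theta,a}\mid H]\in\Xi$ for all $\theta,a$. With probability at least $1-\delta$,

$$|\hat J-J|\le\frac{26|\mathcal A|\,C\,\mathrm{IV}^2B^2}{1-\gamma}\sqrt{\frac{K\log(8K|\mathcal A||\Theta||\Xi|/\delta)}n}.$$

This parallels [1, Theorem 3] and has no explicit dependence on $|\mathcal S|$ or $|\mathcal O|$. Our completeness and invertibility conditions apply to the factors of the residual, whereas theirs apply only to the residual.

**The coefficient that replaces the importance ratio.** For finite models, define

$$L=\max_{a,\ s\ne\tilde s}\frac{|w_a(s)-w_a(\tilde s)|}{\Delta(s,\tilde s)},\qquad 0/0:=0.$$

Condition (5) says exactly that $L<\infty$. Under action overlap, $w_a(s)=\langle\mu(\cdot,a),\eta_{s,a}\rangle$, so $L\le\max_a\|\mu(\cdot,a)\|_2$.

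Let $\Phi$ and $\Psi$ have columns $\mathbb E[\phi_F(F)\mid S=s]$ and $\mathbb E[\phi_H(H)\mathbf 1\{S=s\}]$. Let $\alpha$ and $\beta$ be their $d$-th singular values. Put

$$\varsigma=\min_a\sigma_{\min}(\mathbb T_a),\qquad p=\min_{s,a}b_a(s),\qquad \mathrm{Cond}=\frac{d^2|\mathcal O||\mathcal A|^3}{p^3\alpha^2\beta^2\varsigma^2}.$$

Finally, let $\mathrm{sp}(Q)=\max_{a,s,\tilde s}|Q(s,a)-Q(\tilde s,a)|\le(1-\gamma)^{-1}$.

**Theorem 4 (Accuracy of twin LSTD).** Suppose $p,\alpha,\beta,\varsigma>0$ and $n\ge2$. There is a universal constant $c_0$ such that, with probability at least $1-\delta$, both statements hold.

(a) For every memory-less $\pi^e$ with $L<\infty$,

$$|\hat J-J|\le\frac{c_0\,\mathrm{Cond}}{1-\gamma}\Big(L\,\mathrm{sp}(Q)+\frac1{1-\gamma}\Big)\sqrt{\frac{\log(2/\delta)}n}.$$

(b) If $\Delta_{\min}>0$, then for every history-dependent $\pi^e$,

$$|\hat J-J|\le\frac{c_0\,\mathrm{Cond}}{\Delta_{\min}(1-\gamma)^2}\sqrt{\frac{\log(2/\delta)}n}.$$

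By (b), a maximizer of $\hat J$ over any policy class is optimal in that class up to twice this bound.

**Theorem 5 (Lower bound).** Fix a regular model, a memory-less $\pi^e$, states $i\ne j$ and an action $a^*$. Let $\tau>0$ lower-bound all entries of $\nu,\mathbb T,\mathbb O$ and all nonzero entries of $\pi^b$. There are Bernoulli rewards, giving a model $M$, and models $M_t$ that converge to $M$ as $t\to0$, with the following property.

Suppose the data are independent trajectory segments, started from $\nu$ or from stationarity, with $N$ steps in total. For each $t_0\in(0,\tau/4]$ there is $t\le t_0$ such that every estimator satisfies

$$|\hat J-J|\ge\frac{\tau^6\,|w_{a^*}(i)-w_{a^*}(j)|}{64(1-\gamma)}\min\Big\{t_0,\ \frac1{\Delta(i,j)\sqrt N}\Big\}$$

with probability at least $1/4$ under $M$ or under $M_t$. If $\Delta(i,j)=0$, the two data laws coincide.

Choosing $(i,j,a^*)$ to attain $L$ gives a local minimax lower bound of order $L/((1-\gamma)\sqrt N)$ for large $N$. For comparison, $\mathbb T\ge\tau$ implies $\mathrm{sp}(Q)\le1/(d\tau)$, because each transition contracts spans by $1-d\tau$. So the term containing $L$ in Theorem 4(a) has optimal dependence on $L$, $\gamma$ and $n$, up to $\mathrm{Cond}$, $\tau$ and the window lengths. In Example 1, these constants can stay bounded while the two odds approach each other and $L\to\infty$.

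## 6 Conclusion

In a POMDP, observation noise can do the work of randomized actions. For regular models, it does so exactly when the latent propensity ratio is determined by the unused information, and the Lipschitz constant of that relation sets the statistical cost.

The exact criterion is limited to finite models with invertible transitions and memory-less behavior policies. Extending it to singular transitions and to general behavior policies remains open, as does the optimal dependence on the conditioning constants.

## References

[1] M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS 2023.

[2] Y. Zhang, N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. NeurIPS 2024.

[3] Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR 2025.

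[4] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[5] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

[6] Y. Luo et al. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

[7] G. Tennenholtz, S. Mannor, U. Shalit. Off-policy evaluation in partially observable environments. AAAI 2020.

[8] C. Shi, M. Uehara, J. Huang, N. Jiang. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. ICML 2022.

[9] N. Sachdeva, Y. Su, T. Joachims. Off-policy bandits with deficient support. KDD 2020.

[10] S. Khan, M. Saveski, J. Ugander. Off-policy evaluation beyond overlap: sharp partial identification under smoothness. ICML 2024.

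[11] D. Eckles, N. Ignatiadis, S. Wager, H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

[12] M. Rokkanen. Exam schools, ability, and the effects of affirmative action: latent factor extrapolation in the regression discontinuity design. Working paper, 2015.

[13] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.

[14] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[15] K. Azizzadenesheli, A. Lazaric, A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. COLT 2016.

[16] L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM Journal on Matrix Analysis and Applications*, 2006.

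[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Off-Policy Evaluation for Memory-Based Policies

Represent an evaluation policy by a memory $z$, an initial value $z_0$, probabilities $\pi^e(a\mid z,o)$ and an update $z\mapsto z^{oa}$. Taking $z$ to be the whole observation–action history covers every history-dependent policy.

A candidate now has components $(q_{z,a},\sigma_{z,a})$, bounded uniformly in $z$, and

$$D_{z,a}=\mathbf 1\{\tilde A=a\}\Big\{q_{z,a}(F)-\pi^e(a\mid z,O)\big(\tilde R+\gamma q_{z^{Oa},+}(\tilde F')\big)\Big\}.$$

In Example 2, replace each maximum over $a$ by a supremum over $(z,a)$, and return the sample mean of $\hat q_{z_0,+}(F_0)$. The memory is only an index, so the data need not cover it. The program is convex, and it is finite when the memory is finite.

Let $V_z(s)$ be the value of $\pi^e$ from $(z,s)$, and put $Q_z(s,a)=r(s,a)+\gamma\mathbb E[V_z(S')\mid s,a]$. For finite $\mathcal O$, Definition 1 becomes

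$$\bar q_{z,a}(s)=\sum_o\mathbb O(o\mid s)\,\pi^e(a\mid z,o)\,Q_{z^{oa}}(s,a).$$

Then $\bar q_{z,+}=V_z$, and the calculation behind (2) gives

$$\Gamma_{z,a}(s,\tilde s)=\sum_o\pi^e(a\mid z,o)\{\mathbb O(o\mid s)b_a(\tilde s)-\mathbb O(o\mid\tilde s)b_a(s)\}\{Q_{z^{oa}}(s,a)-Q_{z^{oa}}(\tilde s,a)\}.\tag{8}$$

This kernel is symmetric, vanishes on the diagonal, and is bounded by $2/(1-\gamma)$ in absolute value.

## B Proofs of Section 3

### B.1 Two lemmas

For any candidate, let $k_{z,a}(s,\tilde s)=\mathbb E[\rho_{\theta,z,a}\mid S=s,\tilde S=\tilde s]$. We drop $z$ for memory-less policies.

**Lemma 2.** Every candidate satisfies

$$\mathbb E[q_{z_0,+}(F_0)]-J=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^e}\Big[\sum_a\frac{k_{Z_t,a}(S_t,S_t)}{2b_a(S_t)}\Big].$$

*Proof.* By (3), swap terms contribute nothing on the diagonal. Hence (1) gives

$$\frac{k_{z,a}(s,s)}{2b_a(s)}=\bar q_{z,a}(s)-\int\pi^e(a\mid z,o)\big\{r(s,a)+\gamma\mathbb E[\bar q_{z^{oa},+}(S')\mid s,a]\big\}\,\mathbb O(do\mid s).$$

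The sum over $a$ equals

$$\mathbb E_{\pi^e}\big[\bar q_{Z_t,+}(S_t)-R_t-\gamma\bar q_{Z_{t+1},+}(S_{t+1})\,\big|\,Z_t=z,S_t=s\big].$$

Multiply by $\gamma^t$, take expectations, and sum the telescoping series. ∎

For $\Sigma\succeq0$, define $\mathcal N(\Sigma)=\|\Sigma^{1/2}\mathsf E\Sigma^{1/2}\|_*$. Write $u_{\theta,a}=\mathbb E[U_{\theta,a}\mid H]$ and $\Sigma_{\theta,a}=\mathbb E[u_{\theta,a}u_{\theta,a}^\top]$. The left side of (4) has second moment $\|\Sigma_{\theta,a}^{1/2}\mathsf E\Sigma_{\theta,a}^{1/2}\|_{\rm F}^2$. Thus $\theta$ is a solution exactly when $\mathcal N(\Sigma_{\theta,a})=0$ for all $a$.

**Lemma 3.** If $\pi^e$ is memory-less and (7) holds for $\theta$, then

$$|\mathbb E[q_+(F_0)]-J|\le\frac{C\,\mathrm{IV}^2}{2(1-\gamma)}\sum_a\mathcal N(\Sigma_{\theta,a}).$$

*Proof.* Fix $a$ and omit subscripts. Condition (7) says that $\mathbb E[\bar U(S)\bar U(S)^\top]\preceq\mathrm{IV}^2\Sigma$. So $\bar U(S)$ lies in the range of $\Sigma$ almost surely. Putting $\zeta=(\Sigma^{1/2})^+\bar U(S)$, we have

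$$\bar U(S)=\Sigma^{1/2}\zeta,\qquad \mathbb E[\zeta\zeta^\top]\preceq\mathrm{IV}^2I .$$

Let $(\lambda_j,y_j)$ be orthonormal eigenpairs of $\Sigma^{1/2}\mathsf E\Sigma^{1/2}$. Then

$$k(S,S)=\bar U(S)^\top\mathsf E\,\bar U(S)=\sum_j\lambda_j(y_j^\top\zeta)^2 .$$

Hence $\mathbb E|k(S,S)|\le\mathrm{IV}^2\mathcal N(\Sigma)$. Now apply Lemma 2 and change measure from $d_e$ to $P$. ∎

### B.2 Proof of Theorem 1

Fix a solution and an action. If $c\in\ker\Sigma$, then (1) gives $\mathbb E[c^\top\bar U(S)\mid H]=0$. Invertibility gives $c^\top\bar U(S)=0$ almost surely. Since $c$ ranges over a finite-dimensional space, (7) holds for this solution with some finite constant. The right side of Lemma 3 is zero. ∎

### B.3 Proof of Lemma 1

Take $q$ as in Definition 1. In case (b), it exists because $\Pr(F\mid S)$ has rank $d$. It suffices to find $\sigma_a$ whose symmetrization has conditional mean $\Gamma_a$. Then $k_a=0$, and (4) follows from $H\perp X\mid S$.

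(a) Write $w_a=\sum_{j=0}^kc_jx^j$. Sum the swap terms $(a,c_{i+l+1}\psi,f_i,g_l)$ over $i,l\ge0$ with $i+l<k$. Abbreviate $x=x(s)$ and $\tilde x=x(\tilde s)$. By (3), the resulting mean is

$$b_a(s)b_a(\tilde s)\,(x-\tilde x)\Big(\sum_{i+l<k}c_{i+l+1}x^i\tilde x^l\Big)\{Q(s,a)-Q(\tilde s,a)\}.$$

This equals (2), since $(x-\tilde x)\sum_{i+l=j-1}x^i\tilde x^l=x^j-\tilde x^j$.

(b) Fix states $i<j$. If $\Delta(i,j)=0$, then $\Gamma_a(i,j)=0$ by (5), and no term is needed. Otherwise, let the action $c$ attain $\Delta(i,j)$.

The matrix $\Pr(F\mid S)\,\mathbb T_c$ has rank $d$. So there are $f(F')$ and $g(F')$ with $f^c(s)=\mathbf 1\{s=i\}$ and $g^c(s)=\mathbf 1\{s=j\}$. Put

$$\psi(o)=\frac{\Gamma_a(i,j)\,\{\eta_{i,c}(o)-\eta_{j,c}(o)\}}{b_c(i)\,b_c(j)\,\Delta(i,j)^2}.\tag{9}$$

Then (3) equals $\Gamma_a(i,j)$ at $(i,j)$ and $(j,i)$, and is zero elsewhere. Sum these terms over $i<j$. ∎

### B.4 Proof of Theorem 2

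Lemma 1(b) gives 2 ⇒ 3.

Whether a candidate solves (4) depends only on the data law. Every regular model satisfies the assumptions of Theorem 1. This gives 3 ⇒ 1.

Suppose (5) fails at $(i,j,a^*)$. Appendix C.3 constructs $M$ and $M_t$ with the same data law and different values. Regularity is an open condition and $M_t\to M$, so $M_t$ is regular for small $t$. This gives 1 ⇒ 2. ∎

### B.5 Proof of Corollary 1

On the set of positive parameters, the stationary law and all minors in the definition of regularity are rational functions. A rational function that is nonzero at one point is nonzero almost everywhere. So it suffices to exhibit one regular model.

Fix an observation $o^*$ and choose a positive $\mathbb O$ with distinct values $x_s=\mathbb O(o^*\mid s)$. Let

$$\mathbb T_a=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/d\qquad\text{for all }a.$$

This matrix is invertible for $\epsilon<1$, and its stationary law is uniform.

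For $0\le k<d$, consider the event that the first $k$ observations of $F$ equal $o^*$. Its probability given $S=s$ tends to $x_s^k$ as $\epsilon\to0$. The same holds for the last $k$ observations of $H$. The limit is an invertible Vandermonde matrix, so the model is regular for small $\epsilon$.

(a) Some action is assigned two distinct observations $o,o'$. If $\Delta(s,\tilde s)=0$, then

$$\mathbb O(o\mid s)\,\mathbb O(o'\mid\tilde s)=\mathbb O(o'\mid s)\,\mathbb O(o\mid\tilde s).$$

For $s\ne\tilde s$ this defines a null set. Theorem 4(b), with one-hot features, gives the rate.

(b) Each action $a$ is assigned exactly one observation $o_a$, so $\Delta\equiv0$. Since $\pi^e\ne\pi^b$, there are $a$ and $o\ne o_a$ with $\pi^e(a\mid o)>0$. Then

$$w_a(s)=\sum_{o'}\pi^e(a\mid o')\,\frac{\mathbb O(o'\mid s)}{\mathbb O(o_a\mid s)}$$

is an unbounded, hence nonconstant, rational function of $\mathbb O(\cdot\mid s)$. It therefore differs between two states for almost every $\mathbb O$. Apply Theorem 2. ∎

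## C Proofs of Section 5

### C.1 Proof of Theorem 3

Put $\ell=\log(8K|\mathcal A||\Theta||\Xi|/\delta)$ and $\epsilon=B\sqrt{\ell/n}$. We may assume $n\ge16K\ell$. Otherwise the claim follows from $|\hat J|\le|\mathcal A|B$ and $0\le J\le(1-\gamma)^{-1}$.

**First step: properties of $\mathcal N$.** We use three facts.

- By polar decomposition, $\mathcal N(G^\top G)=\|G\mathsf EG^\top\|_*$.
- If $\Sigma\preceq\Sigma'$, then $\Sigma^{1/2}=W\Sigma'^{1/2}$ for a contraction $W$. Hence $\mathcal N(\Sigma)\le\mathcal N(\Sigma')$.
- Since $\mathsf E$ is orthogonal and $\|G_1G_2\|_*\le\|G_1\|_{\rm F}\|G_2\|_{\rm F}$,

$$|\mathcal N(G^\top G)-\mathcal N(G'^\top G')|\le\|G-G'\|_{\rm F}\,(\|G\|_{\rm F}+\|G'\|_{\rm F}).\tag{10}$$

**Second step: regression.** Fix $(\theta,a)$, omit subscripts, and write $\|\cdot\|_n$ for the empirical $L^2$ norm. Condition on the histories. For each $\xi\in\Xi$, Hoeffding's inequality gives

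$$\frac1n\sum_i\langle U(X_i)-u(H_i),\ \xi(H_i)-u(H_i)\rangle\le\sqrt2\,\epsilon\,\|\xi-u\|_n,$$

except with probability $e^{-\ell}$. Since $u\in\Xi$, optimality of $\hat u$ bounds $\|\hat u-u\|_n^2$ by twice the left side at $\xi=\hat u$. Hence $\|\hat u-u\|_n\le3\epsilon$.

Let $\hat\Sigma=\frac1n\sum_iu(H_i)u(H_i)^\top$. By (10), the nuclear norm in Algorithm 1 differs from $\mathcal N(\hat\Sigma)$ by at most $6B\epsilon$.

**Third step: from $\hat\Sigma$ to $\Sigma$.** We use the matrix Chernoff bound [17]. For i.i.d. $k\times k$ matrices with $0\preceq W_i\preceq\bar RI$ and $\mathbb EW_i=I$,

$$\Pr\Big\{\lambda_{\min}\Big(\tfrac1n\textstyle\sum_iW_i\Big)\le\tfrac12\Big\}\le k\,e^{-n/(8\bar R)}.$$

Take $\lambda=16\epsilon^2$ and

$$W_i=(\Sigma+\lambda I)^{-1/2}\big(u(H_i)u(H_i)^\top+\lambda I\big)(\Sigma+\lambda I)^{-1/2}.$$

We may use $\bar R=B^2/\lambda+1\le n/(8\ell)$. So $\Sigma\preceq2\hat\Sigma+\lambda I$, except with probability $2Ke^{-\ell}$.

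Apply (10) with $G$ formed by stacking $\sqrt2\hat\Sigma^{1/2}$ above $\sqrt\lambda I$, and $G'$ formed by stacking it above zero. Since $2K\lambda\le2B^2$,

$$\mathcal N(\Sigma)\le2\mathcal N(\hat\Sigma)+24\sqrt K\,B\epsilon .\tag{11}$$

**Fourth step: conclusion.** By Hoeffding's inequality, the sample mean of $q_+(F_0)$ is within $2|\mathcal A|\epsilon$ of its expectation, except with probability $2e^{-\ell}$. A union bound makes all the preceding events hold simultaneously with probability at least $1-\delta$.

For a solution, $\mathcal N(\Sigma)=0$. Each $u(H_i)$ lies in the range of $\Sigma$ almost surely, so $\mathcal N(\hat\Sigma)=0$ too. The minimum in Algorithm 1 is therefore at most $6|\mathcal A|B\epsilon$. The second step and (11) give

$$\sum_a\mathcal N(\hat\Sigma_{\hat\theta,a})\le12|\mathcal A|B\epsilon,\qquad \sum_a\mathcal N(\Sigma_{\hat\theta,a})\le48|\mathcal A|\sqrt K\,B\epsilon .$$

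Apply Lemma 3 and add $2|\mathcal A|\epsilon$. Since $B,C,\mathrm{IV}\ge1$, the stated bound follows. ∎

### C.2 Proof of Theorem 4

We use the notation of Appendix A and put

$$\kappa=\sup_{z,a}\max_{i\ne j}\frac{|\Gamma_{z,a}(i,j)|}{\Delta(i,j)}.$$

In case (a), (2) gives $\kappa\le L\,\mathrm{sp}(Q)$. In case (b), (8) gives $\kappa\le2/((1-\gamma)\Delta_{\min})$.

**First step: a solution of small norm.** The required vector $\bar q_{z,a}$ has entries in $[0,(1-\gamma)^{-1}]$. It therefore equals $\Phi^\top v_{z,a}$ for some $\|v_{z,a}\|_2\le\sqrt d/(\alpha(1-\gamma))$.

Use construction (9) with $\Gamma_{z,a}$. The $d$-th singular value of $\Phi\mathbb T_c$ is at least $\alpha\varsigma$. So $f$ and $g$ can be taken linear in $\phi_F(F')$, with coefficient norms at most $1/(\alpha\varsigma)$. Also $\|\psi\|_2\le\kappa/p^2$. We obtain $\theta^*$ with $\mathsf M_{z,a}(\theta^*)=0$ for all $z,a$, and

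$$\|\theta^*\|\le\frac{\sqrt d}{\alpha(1-\gamma)}+\frac{d^2\kappa}{2p^2\alpha^2\varsigma^2}.\tag{12}$$

**Second step: one event for all policies.** For $m$ i.i.d. vectors of norm at most $b$, the expected norm of the centered sample mean is at most $b/\sqrt m$. By McDiarmid's inequality, this norm is at most $b(1+\sqrt{2\log(2/\delta)})/\sqrt m$ with probability at least $1-\delta/2$.

Apply this to $\phi_F(F_0)$, with $b=1$. Apply it also, with $b=4$, to

$$\phi_H(H)\otimes\phi_H(\tilde H)\otimes\omega(X)\otimes\omega(\tilde X),\qquad \omega(X)=\mathbf 1_O\otimes\mathbf 1_A\otimes\big(1,R,\phi_F(F),\phi_F(F')\big),$$

where $\mathbf 1_O$ and $\mathbf 1_A$ are one-hot vectors. Neither event depends on $\pi^e$.

The function $D_{z,a}-\sigma_{z,a}$ is a bilinear form in $\omega(X)$ and $\omega(\tilde X)$. Its matrix has $|\mathcal O|^2|\mathcal A|^2$ blocks, each of Frobenius norm at most

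$$1+(2+|\mathcal A|)\|\theta\|\le3|\mathcal A|(1+\|\theta\|).$$

The matrix of its symmetrization thus has Frobenius norm at most $6|\mathcal O||\mathcal A|^2(1+\|\theta\|)$. With $\varepsilon$ as in (6), we conclude that for all policies and all $\theta$,

$$\sup_{z,a}\|\hat{\mathsf M}_{z,a}(\theta)-\mathsf M_{z,a}(\theta)\|_{\rm F}\le\varepsilon(1+\|\theta\|).\tag{13}$$

Moreover, the sample mean of $q_{z_0,+}(F_0)$ has error at most $\varepsilon\|\theta\|$.

**Third step: conclusion.** Compare the objective (6) at $\hat\theta$ and at $\theta^*$, and apply (13) at both points. This gives

$$\sup_{z,a}\|\mathsf M_{z,a}(\hat\theta)\|_{\rm F}+\varepsilon\|\hat\theta\|\le3\varepsilon(1+\|\theta^*\|).$$

By (1), $\mathsf M_{z,a}=\Psi\,[k_{z,a}(s,\tilde s)]_{s,\tilde s}\,\Psi^\top$. Hence $|k_{z,a}(s,s)|\le\|\mathsf M_{z,a}\|_{\rm F}/\beta^2$. Lemma 2 now yields

$$|\hat J-J|\le3\varepsilon(1+\|\theta^*\|)\Big(\frac{|\mathcal A|}{2p\beta^2(1-\gamma)}+1\Big).$$

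Substitute (12) and the two bounds on $\kappa$, using $p,\alpha,\beta,\varsigma\le1$ and $\Delta_{\min}\le\sqrt2$. ∎

### C.3 Proof of Theorem 5

**First step: the rewards.** Set

$$Q(s,a)=\frac1{2(1-\gamma)}+\frac14\mathbf 1\{(s,a)=(i,a^*)\},\qquad V(s)=\sum_ae_a(s)Q(s,a),$$

and $r(s,a)=Q(s,a)-\gamma\mathbb E[V(S')\mid s,a]$. Then $r\in[1/4,3/4]$. Let $M$ have Bernoulli rewards with these means, independent of $S'$ given $(S,A)$. Its value functions are $Q$ and $V$.

**Second step: the perturbed model.** Fix $0<t\le\tau/4$. We replace state $i$ by a new state $x$. For a law $m\ge\tau$ on the old states, define a law $\Pi m$ on the new states by

$$(\Pi m)(x)=\frac{m(i)}{1-t},\qquad(\Pi m)(j)=m(j)-\frac{t\,m(i)}{1-t},$$

leaving the other entries unchanged. Then $\Pi m\ge\tau/2$ and $(\Pi m)(x)\ge\tau$. Resolving $x$ into $i$ with probability $1-t$, and into $j$ with probability $t$, turns $\Pi m$ back into $m$.

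For each old state $s$, put

$$\Upsilon_{s,a}=\mathrm{Bernoulli}(r(s,a))\otimes\Pi\mathbb T(\cdot\mid s,a).$$

All its entries are at least $\tau/8$.

The model $M_t$ starts from $\Pi\nu$. At states $s\ne x$, it keeps the old emission and draws $(R,S')$ from $\Upsilon_{s,a}$. At $x$ it uses

$$\mathbb O(\cdot\mid x)=(1-t)\mathbb O(\cdot\mid i)+t\,\mathbb O(\cdot\mid j),\qquad \Upsilon_{x,a}=(1-t_a)\Upsilon_{i,a}+t_a\Upsilon_{j,a},$$

where $t_a=t\,b_a(j)/b_a(x)$. Since $\mathbb O\ge\tau$, we have $b_a(x)\ge\tau b_a(j)$, and so $t_a\le t/\tau\le1/4$. Identifying $x$ with $i$, we see that $M_t\to M$ as $t\to0$.

**Third step: the data laws are close.** Define an auxiliary process $M^\circ$ that agrees with $M_t$ away from $x$. On each visit to $x$, it privately chooses $i$ or $j$ with probabilities $1-t$ and $t$. It uses the chosen state for both the emission and $\Upsilon$. Resolving $x$ undoes $\Pi$, so $M^\circ$ has the same observable law as $M$.

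Under $\pi^b$, the processes $M^\circ$ and $M_t$ have the same latent transition matrix. Its unique stationary law is $\Pi P$. Hence the comparison below covers both kinds of segment.

Given $S=x$ and $A=a$, the law of $(O,(R,S'))$ in $M^\circ$ is

$$(1-t_a)\,\eta_{i,a}\otimes\Upsilon_{i,a}+t_a\,\eta_{j,a}\otimes\Upsilon_{j,a}.$$

In $M_t$ it is the product $\eta_{x,a}\otimes\Upsilon_{x,a}$ of the marginals of this law. The difference is

$$t_a(1-t_a)\,(\eta_{i,a}-\eta_{j,a})\otimes(\Upsilon_{i,a}-\Upsilon_{j,a}).$$

We have $\eta_{x,a}(o)\ge\tau^2$ whenever $\pi^b(a\mid o)>0$. The $\chi^2$-divergence between the two laws is therefore at most

$$\frac{t^2}{\tau^2}\cdot\frac{\Delta(i,j)^2}{\tau^2}\cdot\frac{16}{\tau}.$$

By the chain rule and data processing, the data laws satisfy

$$\mathrm{KL}(M\,\|\,M_t)\le16Nt^2\Delta(i,j)^2/\tau^5.\tag{14}$$

They coincide if $\Delta(i,j)=0$.

**Fourth step: the values differ.** Let $V^\circ=V$ away from $x$, and put $V^\circ(x)=(1-t)V(i)+tV(j)$. Then $\langle\Pi m,V^\circ\rangle=\langle m,V\rangle$. So $\langle\Pi\nu,V^\circ\rangle=J(M)$, and $V^\circ$ satisfies the Bellman equation of $\pi^e$ in $M_t$ at every state except possibly $x$.

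At $x$ we have

$$e_a(x)=b_a(x)\{(1-t_a)w_a(i)+t_aw_a(j)\},$$

$$V^\circ(x)=\sum_ab_a(x)\{(1-t_a)w_a(i)Q(i,a)+t_aw_a(j)Q(j,a)\}.$$

The Bellman residual there is

$$\sum_ae_a(x)\{(1-t_a)Q(i,a)+t_aQ(j,a)\}-V^\circ(x)=-\sum_ab_a(x)\,t_a(1-t_a)\{w_a(i)-w_a(j)\}\{Q(i,a)-Q(j,a)\}.$$

Only $a^*$ contributes, with a $Q$-difference of $1/4$. Also $b_a(x)t_a=t\,b_a(j)\ge t\tau^2$ and $1-t_a\ge3/4$. State $x$ has probability at least $\tau$ at every time. Summing the discounted residuals gives

$$|J(M_t)-J(M)|\ge\frac{3\tau^3t\,|w_{a^*}(i)-w_{a^*}(j)|}{16(1-\gamma)}.\tag{15}$$

Choose $t=\min\{t_0,\ \tau^3/(6\Delta(i,j)\sqrt N)\}$. By (14) and Pinsker's inequality, the data laws have total variation distance at most $1/2$. Every estimator therefore errs by at least half of (15), with probability at least $1/4$, under one of the two models. This implies the stated bound. ∎
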